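# Hierarchical Bandits between Stochastic and Adversarial Rewards: Minimax Regret under Local Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local smoothness with respect to a tree of partitions, the High-Confidence Tree algorithm has regret $O((\log(n/\delta))^{1/(d+2)}n^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension. This guarantee needs independent evaluations of one fixed function. We let an adversary change the function at every round, with an unknown total deviation $\Gamma$ from a function of dimension $d$. When the changes preserve local smoothness, one anytime algorithm has, with probability $1-\delta$, regret of order

$$(\log(1/\delta))^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}+(\log(1/\delta))^{\frac1{D+2}}\,n^{\frac{d+1}{D+2}}\,\Gamma^{\frac{D-d}{D+2}},$$

where $D$ is the dimension of the tree. We prove a matching lower bound, so the cost of the deviation is polynomially smaller than additive. For $d=0$, the second term of our upper bound carries one logarithmic factor, which a variant of the algorithm removes in expectation. We also prove that HOO keeps its regret bound under local smoothness alone, which was an open question.

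**Keywords:** global optimization, multi-armed bandits, cumulative regret, near-optimality dimension, adversarial rewards.

## Introduction

Hierarchical bandit algorithms optimize a noisy function by refining a partition of its domain where the rewards look promising. HOO (Bubeck et al. 2011) and HCT (Azar et al. 2014) were first analyzed through a dissimilarity on the domain. Grill et al. 2015 replaced it with a single condition on the cells that contain a maximizer. Under this condition, Theorem 11 of Shang 2017 (see also Shang et al. 2019) bounds the regret of HCT by

$$O\big((\log(n/\delta))^{1/(d+2)}\,n^{(d+1)/(d+2)}\big)\tag{1}$$

with probability $1-\delta$. Later refinements include other smoothness profiles (Li et al. 2021) and instance-dependent bounds for Lipschitz functions (Potfer and Perchet 2026). All of these results concern a function that never changes.

Two lines of work relax this requirement for globally Lipschitz functions. Podimata and Slivkins 2021 allow an oblivious adversary and recover, up to logarithms, both the stochastic rate and the worst-case rate $n^{(D+1)/(D+2)}$. Kang et al. 2023 allow corruptions of unknown total size $\Gamma$ and obtain $\tilde O((1+\Gamma^{1/(d+2)})n^{(d+1)/(d+2)})$. They ask whether an additive dependence on $\Gamma$ is possible. Neither work determines how the optimal regret moves from the stochastic rate to the adversarial one as $\Gamma$ grows.

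**Contribution.** We extend (1) in two directions.

(i) We remove the assumption of a fixed function and independent rewards, and determine the minimax regret at every level of deviation (Theorems 3 and 5). In the setting of (1), our bound replaces $\log(n/\delta)$ by $\log(1/\delta)$.

(ii) We show that HOO attains the rate (1) in expectation under local smoothness alone (Theorem 6). Shang 2017 and Shang et al. 2019 left this open.

**Structure.** Section 1 gives the model. Section 2 presents the new algorithm and its guarantees, and Section 3 treats HOO. The proofs are in the appendices.

## 1 Hierarchical Optimization with Changing Rewards

### 1.1 Problem Formulation

The domain $\mathcal X$ comes with a binary tree of nonempty cells $\mathcal P_v$. The root cell is $\mathcal X$, and the two children of a node partition its cell. Each node has a representative point $\mathbf x_v\in\mathcal P_v$. As for HCT, the learner is given $\nu>0$ and $\rho\in(0,1)$. The *resolution* of a node $v$ at depth $h$ is $b_v:=\nu\rho^h$. We set

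$$D:=\frac{\log 2}{\log(1/\rho)},$$

so that depth $h$ has $2^h=\rho^{-Dh}$ nodes.

At round $t$, the environment chooses $f_t:\mathcal X\to[0,1]$, knowing the whole past but not the learner's current draw. The learner pulls $\mathbf x_t$ and receives $r_t\in[0,1]$. Given the past, $f_t$ and the draw, the mean of $r_t$ is $f_t(\mathbf x_t)$.

**Definition 1** (Cumulative regret). *For a fixed point $\mathbf x^*\in\mathcal X$,*

$$R_n:=\sum_{t=1}^n\big(f_t(\mathbf x^*)-f_t(\mathbf x_t)\big).$$

### 1.2 Assumptions

Our first assumption is that of Grill et al. 2015, with an allowance $E$ for violations.

**Assumption 1** (Local smoothness). *Almost surely, there are $e_t\ge0$ with $\sum_{t\le n}e_t\le E$ such that, for all $t\le n$ and every cell $\mathcal P_v$ containing $\mathbf x^*$,*

$$\forall \mathbf x\in\mathcal P_v,\qquad f_t(\mathbf x)\ge f_t(\mathbf x^*)-b_v-e_t .$$

For $f:\mathcal X\to[0,1]$, write $f^*:=\sup f$ and $\Delta:=f^*-f$. Let $\mathcal N_h(\epsilon)$ be the number of depth-$h$ cells on which the supremum of $f$ is at least $f^*-\epsilon$.

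**Definition 2** (Near-optimality dimension). *The function $f$ has near-optimality dimension at most $d\in[0,D]$, with constant $C\ge1$, if $\mathcal N_h(3\nu\rho^h)\le C\rho^{-dh}$ for all $h\ge0$.*

**Assumption 2** (Deviation). *There is a fixed $f$ as in Definition 2 for which, almost surely, there are $c_t\ge0$ with $\sum_{t\le n}c_t\le\Gamma$ and*

$$\forall t\le n,\ \forall\mathbf x\in\mathcal X,\qquad f_t(\mathbf x^*)-f_t(\mathbf x)\ge\Delta(\mathbf x)-c_t .$$

The learner knows none of $n,d,C,\Gamma,E$.

*Remark 1.* The model contains the following cases.

(a) *Stochastic rewards.* If $f_t=f$ is locally smooth at a maximizer $\mathbf x^*$, then $\Gamma=E=0$. This is the setting of (1). We still have $\Gamma=E=0$ when $f_t=f+\epsilon_t$ for scalars $\epsilon_t$ chosen before the draw, however biased or dependent they are.

(b) *Smooth adversarial rewards.* Let the $f_t$ be fixed in advance and locally smooth at a maximizer $\mathbf x^*$ of $\sum_t f_t$. Then $E=0$. If $\sum_t\|f_t-f\|_\infty\le\Gamma_0$, then $n\Delta(\mathbf x^*)\le2\Gamma_0$. The choice $c_t=\Delta(\mathbf x^*)+2\|f_t-f\|_\infty$ therefore gives $\Gamma=4\Gamma_0$. One can also always take $f$ constant, $d=D$ and $\Gamma=n$.

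(c) *Arbitrary corruptions.* If $f$ is locally smooth at a maximizer $\mathbf x^*$ and $\sum_t\|f_t-f\|_\infty\le\Gamma_0$, then $\Gamma=E=2\Gamma_0$ is valid.

## 2 Prepaid Expansion Tree

Against an adversary, a leaf that looks bad must still be monitored, so every expansion creates a lasting cost. The Prepaid Expansion Tree (PET) algorithm expands a leaf only after that leaf has been used enough to cover this cost.

### 2.1 PET Algorithm

Given $\delta\in(0,1)$, let

$$\ell:=3\log\frac3\delta,\qquad \sigma:=\frac{96}{\rho(1-\rho)},\qquad\alpha:=\frac D{D+2},\qquad\psi_m(y):=\big(\sqrt{\ell m}\big)^{1-\alpha}y^\alpha .$$

Each leaf $v$ has a loss index $L_v$ and an account $M_v$.

> **Algorithm 1: Prepaid Expansion Tree**
>
> **Input:** $\nu$, $\rho$, $\delta$, the tree of cells.
>
> Run consecutive phases of lengths $m=1,2,4,\dots$
>
> **Initialize** each phase with the root as the only leaf, $L_{\rm root}=M_{\rm root}=0$ and $V=\sqrt{\ell m}$.
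>
> **For** $s=1,\dots,m$:
>
> 1. For each leaf, $L_v\leftarrow L_v-\frac32b_v$.
> 2. Set $p_v=\ell s/(L_v-\lambda)^2$, where $\lambda<\min_vL_v$ is the unique value for which $\sum_vp_v=1$.
> 3. For each leaf, $M_v\leftarrow M_v+p_vb_v$. Set $V\leftarrow V+\sum_vp_vb_v$.
> 4. For each leaf, set $\gamma_v=\ell/\max\{V,\ \psi_m(sb_v)/8\}$.
> 5. Draw a leaf $w\sim p$, pull $\mathbf x_w$, obtain $r$, and set $L_w\leftarrow L_w+\dfrac{1-r}{p_w+\gamma_w}$.
> 6. Replace by its two children every leaf $v$ with
> $$M_v\ge\tau_s(v):=\sigma\ell\left(\frac{\log(em/s)}{b_v}+\frac m{\max\{V,\psi_m(mb_v)\}}\right).$$
> Each child starts with account $0$ and index $L_v+\frac12(1-\rho)sb_v$.

Line 2 is the INF rule of Audibert and Bubeck 2009, with a learning rate of the form used by Zimmert and Seldin 2021. Line 5 uses implicit exploration (Kocák et al. 2014, Neu 2015). Running an adversarial bandit algorithm on the leaves, with optimistic estimates that children inherit, is due to Podimata and Slivkins 2021.

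The new ingredients are in lines 4 and 6. The penalty given to the children makes an expansion cost only $O(\ell/b_v)$ in the analysis. Along the branch of $\mathbf x^*$, the extra half bonus in line 1 refunds these penalties. The threshold $\tau_s(v)$ covers the expansion and all later exploration of the two children.

### 2.2 Analysis

The following is our main result. Its proof is in Appendix A.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the regret of PET satisfies*

$$R_n\le\kappa\left(\ell^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}+\omega\,\ell^{\frac1{D+2}}\,n^{\frac{d+1}{D+2}}\,\Gamma^{\frac{D-d}{D+2}}+E\right).$$

*Here $\kappa$ depends only on $\nu,\rho,d,C$. The factor $\omega$ equals $1$ if $d>0$, and $\log(e+\Gamma/\sqrt{\ell n})$ if $d=0$.*

The factor $\omega$ comes from implicit exploration, which is not needed for a bound in expectation.

**Proposition 4.** *Run PET with $\ell=1$, with $\gamma_v=0$, and without the second term of $\tau_s(v)$. Under Assumptions 1 and 2, for every $d\in[0,D]$,*

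$$\mathbb E[R_n]=O\Big(n^{\frac{d+1}{d+2}}+n^{\frac{d+1}{D+2}}\,\Gamma^{\frac{D-d}{D+2}}+E\Big).$$

All three terms are necessary, as we prove in Appendix B.

**Theorem 5.** *Let $\nu\le1/4$, $d\in[0,D]$, $C\ge4\cdot3^D$, $\Gamma,E\in[0,n]$ and $e^{-n}\le\delta<1/64$. Put $\ell_0:=\log(1/\delta)$. For every algorithm, even one that knows these parameters, there is an instance satisfying Assumptions 1 and 2 on which, with probability greater than $\delta$,*

$$R_n\ge\frac{\nu\rho^3}2\max\left\{\ell_0^{\frac1{d+2}}n^{\frac{d+1}{d+2}},\ \ \ell_0^{\frac1{D+2}}n^{\frac{d+1}{D+2}}\Gamma^{\frac{D-d}{D+2}},\ \ E\right\}.$$

The regret is nonnegative on these instances. Taking $\delta$ constant therefore shows that Proposition 4 is optimal for every $d$.

### 2.3 Discussion

In case (a) of Remark 1, Theorem 3 gives $O(\ell^{1/(d+2)}n^{(d+1)/(d+2)})$ for all $d\ge0$. It thus improves (1) under weaker hypotheses. In case (b), the choice $d=D$ gives the worst-case rate $O(\ell^{1/(D+2)}n^{(D+1)/(D+2)})$.

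Between these extremes, the second term is a weighted geometric mean of $\Gamma$ and the stochastic rate. For example, take $D=2$, $d=1$, $E=0$ and $\Gamma=n^{3/4}$. Ignoring logarithms, the available rates are as follows.

| Bound | Regret |
|---|---|
| Kang et al. 2023 | $n^{11/12}$ |
| Worst-case adversarial rate | $n^{3/4}$ |
| Any bound additive in $\Gamma$ | $n^{3/4}$ |
| Theorems 3 and 5 | $n^{11/16}$ |

The adversarial zooming dimension of Podimata and Slivkins 2021 does not capture this gain. At scale $\epsilon$, it counts every point that is near-optimal on some prefix of length at least about $\epsilon^{-2}$. A prefix of $\Gamma$ constant functions therefore makes it count the whole domain at all scales above about $\Gamma^{-1/2}$.

In case (c), the regret is usually measured with $f$. Since $\sum_t\Delta(\mathbf x_t)\le R_n+\Gamma$, Theorem 3 bounds that regret by $O(\ell^{1/(d+2)}n^{(d+1)/(d+2)}+\Gamma_0)$. Kang et al. 2023 show that a linear term is unavoidable in their corruption model. Our sublinear cost applies when the regret is measured with the $f_t$ and these functions remain locally smooth.

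## 3 Hierarchical Optimistic Optimization

### 3.1 HOO Algorithm

In this section $f_t=f$ for all $t$, and $\mathbf x^*$ maximizes $f$. After $t$ rounds, let $T_v(t)$ be the number of rounds whose path contained $v$, and let $\hat\mu_v(t)$ be their average reward. For visited nodes, HOO computes

$$U_v(t):=\hat\mu_v(t)+\sqrt{\frac{2\log t}{T_v(t)}}+b_v,\qquad B_v(t):=\min\Big\{U_v(t),\max_{w\text{ child of }v}B_w(t)\Big\}.$$

Both values are $+\infty$ at unvisited nodes. In round $t+1$, the path starts at the root and follows a child with the largest $B$-value until it reaches an unvisited node. HOO then pulls an arbitrary point of that cell.

### 3.2 Analysis

**Theorem 6.** *Let $f$ satisfy Definition 2, and let Assumption 1 hold with $E=0$. For $n\ge2$, HOO satisfies*

$$\mathbb E[R_n]=O\big((\log n)^{1/(d+2)}\,n^{(d+1)/(d+2)}\big).$$

### 3.3 Discussion

Grill et al. 2015 asserted such a bound for the subroutine of their POO algorithm. Shang 2017 pointed out the obstacle. The proof of Bubeck et al. 2011 needs all points of a near-optimal cell to be near-optimal, and local smoothness does not imply this.

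Our proof, in Appendix C, never bounds the regret of an individual point. Because $\hat\mu_v$ averages all rewards collected below $v$, the inequality $U_v\ge f^*$ already bounds the total regret incurred there.

## Conclusion

We determined how the regret of hierarchical optimization under local smoothness grows as the rewards move from stochastic to adversarial. We also showed that HOO needs no weak Lipschitz condition.

**Future Work.** For $d=0$ and $\Gamma\gg\sqrt{\ell n}$, our high-probability upper and lower bounds differ by the factor $\omega$. We do not know whether it can be removed.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

M. G. Azar, A. Lazaric, and E. Brunskill. Online stochastic optimization under correlated bandit feedback. *ICML*, 2014.

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 12, 2011.

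J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NIPS*, 2015.

Y. Kang, C.-J. Hsieh, and T. C. M. Lee. Robust Lipschitz bandits to adversarial corruptions. *NeurIPS*, 2023.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.

W. Li, C.-H. Wang, G. Cheng, and Q. Song. Optimum-statistical collaboration towards general and efficient black-box optimization. *arXiv:2106.09215*, 2021.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.

C. Podimata and A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. *COLT*, 2021. Extended version: *arXiv:2006.12367*.

M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. *arXiv:2605.29748*, 2026.

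X. Shang. *Hierarchical bandits for "black box" optimization.* Master internship report, supervised by E. Kaufmann and M. Valko, Inria Lille, 2017.

X. Shang, E. Kaufmann, and M. Valko. General parallel optimization without a metric. *ALT*, 2019.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

# Appendices

## A Regret Analysis for PET

We first study one phase of length $m$, with rounds indexed by their position in the phase. We use the following notation.

- $L_{s,v}$, $\lambda_s$ and $p_{s,v}$ are the values at line 2 of round $s$, and $V_s$, $\gamma_{s,v}$ are those at line 4. Sums over $v$ range over the leaves of that round.
- $\mathbb E_s$ is the expectation given everything that precedes the draw of round $s$.
- $W_s:=\sum_{u\le s}\sum_vp_{u,v}b_v$. This is the total of all accounts, including those of expanded nodes, and $V_s=\sqrt{\ell m}+W_s$.
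- $Q_s:=\sum_v\sqrt{\ell p_{s,v}/s}=\sum_v\ell/(L_{s,v}-\lambda_s)$.
- $J_s$ is the sum of $4\ell/((1-\rho)b_v)$ over the nodes $v$ expanded in round $s$.
- $\bar f_s:=\sum_vp_{s,v}f_s(\mathbf x_v)$.
- $v_s^*$ is the leaf containing $\mathbf x^*$ and $b_s^*$ is its resolution.
- $\hat y_s^*$ is the amount added to the index of $v_s^*$ at line 5, which is zero if that leaf is not drawn. We put $\xi_s:=\hat y_s^*-(1-f_s(\mathbf x_{v_s^*}))$.

The *overhead* up to round $s$ is

$$\Omega_s:=\sum_{u\le s}\Big(3Q_u+\sum_v\gamma_{u,v}\Big)+\sum_{u<s}J_u .$$

The next three lemmas hold for every sequence of reward functions.

**Lemma 7.** *There are martingale differences $\zeta_u$, each conditionally supported on an interval of length one, such that for all $s\le m$,*

$$\sum_{u<s}\big(f_u(\mathbf x_{v_u^*})+b_u^*-\bar f_u\big)+\tfrac12sb_s^*\le\tfrac32W_s+\Omega_s+\sum_{u<s}(\xi_u+\zeta_u).$$

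*Proof.* For $a>0$ and a finite vector $L$, define

$$\Phi(a,L):=\min_p\sum_v\big(p_vL_v-2\sqrt{ap_v}\big)=\max_{\lambda<\min L}\Big(\lambda-\sum_v\frac a{L_v-\lambda}\Big),$$

where $p$ ranges over probability vectors. The two expressions agree because

$$p_v(L_v-\lambda)+\frac{a}{L_v-\lambda}\ge2\sqrt{ap_v},$$

with equality when $p_v=a/(L_v-\lambda)^2$. In particular, $\Phi_s:=\Phi(\ell s,L_s)$ is attained at $p_s$ and at $\lambda_s$.

Let $L'$ be the vector of indices at the end of round $s$. We bound $\Phi(\ell s,L')$ from below by taking $\lambda=\lambda_s$. Let $w$ be the leaf drawn, $y=1-r$ and $q=L_{s,w}-\lambda_s$. Line 5 increases the expression inside the maximum by

$$X_s:=\frac{\ell s}q-\frac{\ell s}{q+y/(p_{s,w}+\gamma_{s,w})}=\frac{p_{s,w}\,y}{p_{s,w}+\gamma_{s,w}+y/q}\in[0,1].$$

We have $y-X_s\le(\gamma_{s,w}+1/q)/p_{s,w}$. Since $\ell\ge1$, this gives

$$\mathbb E_s[X_s]\ge1-\bar f_s-\sum_v\gamma_{s,v}-Q_s.\tag{2}$$

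At line 6, each child of an expanded node $v$ has index at least $\lambda_s+\frac12(1-\rho)sb_v$. It therefore lowers the expression by at most $2\ell/((1-\rho)b_v)$. Removing $v$ only raises the expression. Hence

$$\Phi(\ell s,L')\ge\Phi_s+X_s-J_s .$$

Next, take $p=p_{s+1}$ in the minimum and use $\sqrt{s+1}-\sqrt s\le1/\sqrt{s+1}$:

$$\Phi(\ell s,L')\le\Phi_{s+1}+\tfrac32(W_{s+1}-W_s)+2Q_{s+1}.$$

As $\Phi_1=-\frac32W_1-2Q_1$, summing the last two inequalities yields

$$\sum_{u<s}X_u\le\Phi_s+\tfrac32W_s+2\sum_{u\le s}Q_u+\sum_{u<s}J_u.\tag{3}$$

It remains to bound $\Phi_s$. The penalty added on the branch of $\mathbf x^*$ in round $u$ equals $\frac12u(b_u^*-b_{u+1}^*)$, whether or not an expansion occurs. Summation by parts gives

$$\sum_{u<s}u(b_u^*-b_{u+1}^*)=\sum_{u\le s}b_u^*-sb_s^*.$$

Including the bonuses of line 1, we obtain

$$\Phi_s\le\lambda_s\le L_{s,v_s^*}=\sum_{u<s}\hat y_u^*-\sum_{u\le s}b_u^*-\tfrac12sb_s^*.\tag{4}$$

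The lemma follows from (2), (3) and (4) with $\zeta_u:=\mathbb E_u[X_u]-X_u$. $\square$

**Lemma 8.** *For all $s\le m$, $\ \Omega_s\le\frac12W_s+7\sqrt{\ell m}$.*

*Proof.* The terms of $3Q_u+\sum_v\gamma_{u,v}$ that belong to the root sum to at most

$$3\sum_{u\le m}\sqrt{\ell/u}+m\sqrt{\ell/m}\le7\sqrt{\ell m}.$$

For any other leaf $w$,

$$3\sqrt{\frac{\ell p_{u,w}}u}\le\frac14p_{u,w}b_w+\frac{9\ell}{ub_w}.$$

The first terms on the right sum to at most $W_s/4$. We charge the second terms, and the $\gamma_{u,w}$, to the parent of $w$.

Let $v$ be expanded in round $s_0<s$, and let $w$ be a child of $v$. Then $b_w=\rho b_v$, and $w$ is a leaf only in rounds $u>s_0$. We have $\sum_{s_0<u\le m}1/u\le\log(m/s_0)$. Moreover, $V_u\ge V_{s_0}$ and $\sum_{u\le m}u^{-\alpha}\le m^{1-\alpha}/(1-\alpha)$, so

$$\sum_u\gamma_{u,w}\le\min\left\{\frac{\ell m}{V_{s_0}},\ \frac{8\ell m}{\rho(1-\alpha)\psi_m(mb_v)}\right\}.$$

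Including its term in $J_{s_0}$, the node $v$ is charged at most

$$\frac{4\ell}{(1-\rho)b_v}+\frac{18\ell\log(m/s_0)}{\rho b_v}+\frac{16\ell m}{\rho(1-\alpha)\max\{V_{s_0},\psi_m(mb_v)\}}.$$

Since $D\le1/(1-\rho)$, we have $1/(1-\alpha)=(D+2)/2\le3/(2(1-\rho))$. The charge is therefore at most $\tau_{s_0}(v)/4\le M_v/4$. The accounts sum to $W_s$, which completes the proof. $\square$

**Lemma 9.** *Let $N\ge1$, and let $\mathcal G$ be a set with at most $N\rho^{-dh}$ nodes at each depth $h$. At any time in the phase, the accounts of the nodes of $\mathcal G$ sum to*

$$O\big(\omega_N\,(N\ell)^{1/(d+2)}\,m^{(d+1)/(d+2)}\big),$$

*where $\omega_N=1$ if $d>0$ and $\omega_N=\log(eN)$ if $d=0$. The constant depends only on $\nu,\rho,d$.*

*Proof.* Put $\varepsilon:=(N\ell/m)^{1/(d+2)}$. The claimed bound is $O(\omega_Nm\varepsilon)$, and $m\varepsilon\ge1$.

The depths with $\rho^h\le\varepsilon$ contribute at most $\nu m\varepsilon$ in total. The rounds $s$ with $W_{s-1}\le m\varepsilon$ contribute at most $m\varepsilon+\nu$. We discard these depths and rounds.

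Fix a remaining depth $h$, and set

$$b:=\nu\rho^h,\qquad a:=\varepsilon\rho^{-h}<1,\qquad z:=ma^{d+2}=N\ell\rho^{-(d+2)h}\ge1 .$$

There are at most $2z$ rounds with $s-1<z$, and they contribute at most $2zb$ at this depth. Consider a depth-$h$ leaf in any other remaining round $s$. It was either just created or left unexpanded in round $s-1$. Its account after round $s$ is therefore at most

$$b+\sigma\ell\left(\frac{\log(em/z)}b+\frac m{\max\{m\varepsilon,\psi_m(mb)\}}\right).$$

We multiply this by $N\rho^{-dh}$ and use

$$N\rho^{-dh}\le z,\qquad zb=\nu m\varepsilon a^{d+1},\qquad N\ell\rho^{-dh}=m\varepsilon^2a^d.$$

The contribution of depth $h$ is then at most

$$m\varepsilon\left[3\nu a^{d+1}+\frac\sigma\nu a^{d+1}\log\frac e{a^{d+2}}+\sigma a^d\min\Big\{1,\frac{m\varepsilon}{\psi_m(mb)}\Big\}\right].\tag{5}$$

As $h$ varies, the values of $a$ form a geometric sequence of ratio $\rho$ in $(0,1)$. The first two terms in the bracket thus have bounded sums, and so does the third when $d>0$.

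When $d=0$, we have $m\varepsilon/\psi_m(mb)=N^{(1-\alpha)/2}(a/\nu)^\alpha$. This ratio exceeds $1$ at $O(\log(eN))$ depths and decreases geometrically over the others. The third term then sums to $O(\log(eN))$. $\square$

*Proof of Theorem 3.* We may assume $\ell\le n$, since $R_n\le n$. We may also assume $\Gamma\le2n$, since $c_t$ can be replaced by $\min\{c_t,2\}$. Define

$$g:=\ell^{\frac1{d+2}}n^{\frac{d+1}{d+2}},\qquad\Lambda:=\max\{g,\Gamma\},\qquad G:=\big(\ell n^{d+1}\Lambda^{D-d}\big)^{\frac1{D+2}},\qquad\eta:=\frac G\Lambda=\Big(\frac g\Lambda\Big)^{\frac{d+2}{D+2}}.$$

Then $\sqrt{\ell n}\le g\le G\le\Lambda\le2n$. If $\Gamma\le g$, then $G=g$ and $\omega\le2$. Otherwise $\omega G$ is the second term of the theorem. It therefore suffices to prove $R_n=O(\omega G+E)$.

**Step 1: Summing over phases.** From now on, rounds carry their global index $t\le n$, and $s_t$ is the position of round $t$ in its phase. Let

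$$\bar R_t:=\sum_{u\le t}\big(f_u(\mathbf x^*)-\bar f_u\big),\qquad\mathcal W_t:=\sum_{u\le t}\sum_vp_{u,v}b_v .$$

Let $I_t$ be the set of rounds $u<t$ that do not end a phase.

We apply Lemmas 7 and 8 with $s=m$ in each earlier phase and with $s=s_t$ in the current one. Assumption 1 gives $f_u(\mathbf x_{v_u^*})+b_u^*\ge f_u(\mathbf x^*)-e_u$. The one omitted round of each phase costs at most $1\le\sqrt{\ell m}$. The phase lengths are distinct powers of two not exceeding $n$, so $\sum_m8\sqrt{\ell m}\le28\sqrt{\ell n}$. Hence

$$\bar R_t+\tfrac12s_tb_t^*\le2\mathcal W_t+E+28\sqrt{\ell n}+\sum_{u\in I_t}(\xi_u+\zeta_u).\tag{6}$$

**Step 2: Bounding the accounts by the regret.** This step is a self-bounding argument in the style of Wei and Luo 2018 and Zimmert and Seldin 2021. Assumption 2 gives

$$0\le\sum_{u\le t}\sum_vp_{u,v}\Delta(\mathbf x_v)\le\bar R_t+\Gamma.\tag{7}$$

Let $i\ge0$ be the least integer with $\rho^i\le\eta$, and let

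$$\mathcal G:=\{v:\Delta(\mathbf x_v)\le3\rho^{-i}b_v\}.$$

A node outside $\mathcal G$ has $b_v\le\eta\Delta(\mathbf x_v)/3$. By (7), such nodes contribute at most $\eta\bar R_t/3+G/3$ to $\mathcal W_t$.

If $v\in\mathcal G$ has depth $h\ge i$, its ancestor at depth $h-i$ is counted by $\mathcal N_{h-i}(3\nu\rho^{h-i})$. There are thus at most $2^iC\rho^{-d(h-i)}$ such nodes. At a depth $h<i$ there are at most $2^h$ nodes. In both cases the count is at most $N\rho^{-dh}$, with

$$N:=C\rho^{-(D-d)i}\le2C\eta^{-(D-d)}.$$

We have $\eta^{-(D-d)/(d+2)}g=G$. Also $\omega_N=O(\omega)$, because $1/\eta\le\Lambda/g$. Summing Lemma 9 over the phases shows that $\mathcal G$ contributes $O(\omega G)$. Therefore, for a constant $\kappa_1$ depending only on $\nu,\rho,d,C$,

$$\mathcal W_t\le\kappa_1\omega G+\tfrac\eta3\bar R_t\qquad\text{for all }t\le n.\tag{8}$$

**Step 3: Concentration.** Set

$$A:=3\big((2\kappa_1+29)\omega G+E\big),\qquad\theta:=\ell/A .$$

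Call round $u$ *safe* if $\gamma_{u,v_u^*}\ge\theta$. Whether a round is safe is determined before its draw.

In a safe round we follow the argument of Neu 2015. Put $z=\theta(1-r_u)/p_{u,v_u^*}$ if $v_u^*$ is drawn, and $z=0$ otherwise. Then $\theta\hat y_u^*\le z/(1+z)\le\log(1+z)$. Hence

$$\mathbb E_u\big[e^{\theta\hat y_u^*}\big]\le1+\theta\big(1-f_u(\mathbf x_{v_u^*})\big),\qquad\text{and so}\qquad\mathbb E_u\big[e^{\theta\xi_u}\big]\le1 .$$

We apply the maximal inequality for nonnegative supermartingales once, and the maximal Azuma–Hoeffding inequality twice. Each application fails with probability at most $\delta/3$. With probability at least $1-\delta$, for all $t\le n$,

$$\sum_{u\in I_t,\ u\text{ safe}}\xi_u\le\frac{\log(3/\delta)}\theta=\frac A3,\qquad\sum_{u\in I_t}\zeta_u\le\sqrt{\ell n},\qquad R_n\le\bar R_n+\sqrt{\ell n}.\tag{9}$$

On this event, we show by induction that every round is safe. Suppose that all rounds before $t$ are safe. Then (6), (8) and (9) give

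$$\bar R_t+\tfrac12s_tb_t^*\le\tfrac23\max\{\bar R_t,0\}+\tfrac23A .$$

It follows that $\bar R_t\le2A$. Since $\bar R_t\ge-\Gamma$ by (7), it also follows that $s_tb_t^*\le4A+2\Lambda$. By (8),

$$V_t\le\sqrt{\ell n}+\mathcal W_t\le(\kappa_1+1)\omega G+\tfrac23A\le A .$$

Next, $\Lambda\le2n$ implies $\psi_n(\Lambda)^{D+2}=\ell n\Lambda^D\le2^dG^{D+2}$, so $\psi_n(\Lambda)\le2G$. The function $\psi_n$ is increasing and subadditive, and $\sqrt{\ell n}\le A$. Thus

$$\psi_m(s_tb_t^*)\le\psi_n(4A)+\psi_n(2\Lambda)\le4A+4G\le8A .$$

Line 4 now gives $\gamma_{t,v_t^*}\ge\ell/A$, so round $t$ is safe.

Taking $t=n$, we conclude that $R_n\le2A+\sqrt{\ell n}=O(\omega G+E)$. $\square$

*Proof of Proposition 4.* Lemmas 7 and 8 remain valid, since the second term of $\tau_s(v)$ was used only to pay for the $\gamma_{u,w}$. The last term of (5) disappears, so (8) holds with $\omega=1$. Both $\xi_u$ and $\zeta_u$ now have mean zero, and $\mathbb E[R_n]=\mathbb E[\bar R_n]$. Taking expectations in (6) and (8) gives

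$$(1-2\eta/3)\,\mathbb E[R_n]\le2\kappa_1G+E+28\sqrt n .$$

The result follows because $\eta\le1$. $\square$

## B Proof of Theorem 5

We use the hidden-peak method (see Kleinberg 2004). The peak is placed on the widest plateau that the deviation $\Gamma$ allows.

**Step 1: Functions defined by subtrees.** For a subtree $\mathcal T$ containing the root, let $k(\mathbf x)$ be the supremum of the depths of its cells that contain $\mathbf x$. With $\rho^\infty=0$, put

$$F_{\mathcal T}(\mathbf x):=\tfrac12-\nu\rho^{k(\mathbf x)}\in[\tfrac14,\tfrac12].$$

The *branch* of a point is the set of nodes whose cells contain it. If $\mathcal T$ contains the branch of $\mathbf x^*$, then $\mathbf x^*$ maximizes $F_{\mathcal T}$, and $F_{\mathcal T}$ satisfies Assumption 1 with $e_t=0$.

Suppose in addition that $\mathcal T$ has at most $4\rho^{-dh}$ nodes at each depth $h$. Let $q:=\lfloor\log3/\log(1/\rho)\rfloor$. A cell counted by $\mathcal N_h(3\nu\rho^h)$ contains a point with $k\ge h-q$. Its ancestor at depth $\max\{h-q,0\}$ therefore lies in $\mathcal T$. Since $2^q\le3^D$, Definition 2 holds with constant $4\cdot3^D$.

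**Step 2: The instances.** Define $g,\Lambda,G$ as in the proof of Theorem 3, with $\ell_0$ in place of $\ell$. Then $g\le G\le\Lambda\le n$, and $G$ is the larger of the first two terms in Theorem 5.

Let $j\ge0$ and $H\ge2$ be the least integers with

$$\rho^j\le\Lambda/n,\qquad\rho^{H-2}\le G/n .$$

We have $H\ge j+2$, with equality when $\Gamma\le g$.

Take a subtree $\mathcal T_0$ that has $2^{\lfloor hd/D\rfloor}$ nodes at each depth $h\le j$, contains all descendants of its depth-$j$ nodes down to depth $H$, and stops there. The number $K$ of its depth-$H$ nodes satisfies $K\ge4$. Using $\rho^j\ge\rho\Lambda/n$ and $\rho^{D-d}\ge1/2$, we also get

$$K\ge2\rho^{(D-d)j}\rho^{-D(H-2)}\ge\Big(\frac\Lambda n\Big)^{D-d}\Big(\frac nG\Big)^D=\frac{G^2}{\ell_0n}.$$

For each of these $K$ nodes $w$, let $\mathcal T_w$ be $\mathcal T_0$ together with the branch of $\mathbf x_w$. Instance $w$ has $\mathbf x^*=\mathbf x_w$ and Bernoulli rewards with $f_t=F_{\mathcal T_w}$.

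As reference function, take $f=F_{\mathcal T'}$, where $\mathcal T'$ consists of the branch of $\mathbf x_w$ and the nodes of $\mathcal T_0$ of depth at most $j+2$. By Step 1, $f$ satisfies Definition 2. If $\Gamma\le g$, then $f_t=f$. Otherwise $0\le f_t-f\le\nu\rho^j\le\Gamma/n$. Since $f_t(\mathbf x^*)=f^*$, both assumptions hold.

**Step 3: Change of measure.** Let $\mathbb P_0$ be the law of the history under $F_{\mathcal T_0}$, and $\mathbb P_w$ its law under instance $w$. Let $T_w$ count the pulls in $\mathcal P_w$, and choose $w$ with $\mathbb E_0[T_w]\le n/K$. By Markov's inequality, the event $\mathcal E:=\{T_w\le n/2\}$ has $\mathbb P_0(\mathcal E)\ge1/2$.

Put $\epsilon:=\nu\rho^H$, so that $\nu\rho^3G/n\le\epsilon\le G/(4n)$. The two mean functions agree outside $\mathcal P_w$ and differ by at most $\epsilon$ inside it. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

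$$\mathrm{KL}(\mathbb P_0,\mathbb P_w)\le\frac{16n\epsilon^2}{3K}\le\frac{\ell_0}3 .$$

By data processing,

$$\mathrm{KL}(\mathbb P_0,\mathbb P_w)\ge\mathbb P_0(\mathcal E)\log\frac1{\mathbb P_w(\mathcal E)}-\log2.$$

Hence $\mathbb P_w(\mathcal E)\ge\delta^{2/3}/4>\delta$. Every pull outside $\mathcal P_w$ costs at least $\epsilon$. On $\mathcal E$ we therefore have $R_n\ge n\epsilon/2\ge\nu\rho^3G/2$.

**Step 4: The term $E$.** For a fixed random seed, an algorithm pulls fewer than $2^n$ distinct points over all binary reward sequences. Among the $2^{n+1}$ representatives at depth $n+1$, some point $\mathbf x^*$ therefore belongs to this set with probability at most $1/2$.

Let $f$ be the function of Step 1 for the branch of $\mathbf x^*$. Use Bernoulli rewards with

$$f_t=f+\frac E{2n}\mathbf 1_{\{\mathbf x^*\}}.$$

The assumptions hold with $e_t=E/(2n)$ and $c_t=0$. With probability at least $1/2$, the point $\mathbf x^*$ is never pulled, and then $R_n\ge E/2$.

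We use the instance of Step 3 if $G\ge E$, and this one otherwise. $\square$

## C Regret Analysis for HOO

For a node $v$, let $Z_{v,k}$ be the sum of the noises $r_t-f(\mathbf x_t)$ over the first $k$ rounds whose path contains $v$. Visits that never occur contribute zero. The Azuma–Hoeffding inequality gives, for either sign and every $t\ge1$,

$$\mathbb P\big(\pm Z_{v,k}>\sqrt{2k\log t}\big)\le t^{-4}.\tag{10}$$

**Step 1: Optimistic rounds.** Call round $t+1$ *optimistic* if $U_v(t)\ge f^*$ at every node on the branch of $\mathbf x^*$. Round 1 is optimistic.

By Assumption 1, a failure at $v$ requires $Z_{v,k}<-\sqrt{2k\log t}$ for some $k\le t$. Only nodes of depth at most $t$ can have been visited. By (10), the expected number of non-optimistic rounds is at most

$$\sum_{t\ge1}(t+1)t^{-3}<4.$$

In an optimistic round, backward induction along the branch of $\mathbf x^*$ gives $B_{\rm root}(t)\ge f^*$. The $B$-values do not decrease along the selected path. Every node $v$ on that path therefore has $U_v(t)\ge B_v(t)\ge f^*$.

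**Step 2: Regret below one node.** Fix $v$ and suppose that $Z_{v,k}\le\sqrt{2k\log n}$ for all $k\le n$. By (10), the complementary event adds at most $n\cdot n^{-3}\le1$ to the expected regret of the rounds through $v$.

Let $k$ be the number of visits to $v$ before its last optimistic visit up to round $n$, with $k=0$ if there is none. Let $R'$ be the regret of these $k$ visits. If $k\ge1$, we multiply the inequality $U_v\ge f^*$ at that last visit by $k$ and obtain

$$R'\le kb_v+\sqrt{8k\log n}\le2kb_v+\frac{2\log n}{b_v}.\tag{11}$$

This also holds when $k=0$.

Call $v$ *near-optimal* if $\sup_{\mathcal P_v}f\ge f^*-3b_v$. If $v$ is not near-optimal, then $R'\ge3kb_v$, and (11) gives $R'\le6\log n/b_v$. In both cases,

$$R'\le2T_v(n)\,b_v\,\mathbf 1\{v\text{ near-optimal}\}+\frac{6\log n}{b_v}.$$

The remaining visits to $v$ consist of at most one optimistic round and some non-optimistic rounds. Each of them costs at most $1$.

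**Step 3: Summing over nodes.** Fix $H\ge1$. The set $\mathcal I$ of near-optimal nodes of depth less than $H$ contains the root and is closed under taking parents. Let $\mathcal A$ be the set of children of nodes of $\mathcal I$ that are not themselves in $\mathcal I$. Every near-optimal node of $\mathcal A$ has depth $H$.

Each path either ends in $\mathcal I$, which happens at most once per node, or contains exactly one node of $\mathcal A$. Summing Step 2 over $\mathcal A$ and using Step 1, we get

$$\mathbb E[R_n]\le2n\nu\rho^H+4+\sum_{h<H}C\rho^{-dh}\left(5+\frac{12\log n}{\nu\rho^{h+1}}\right)=O\big(n\rho^H+\rho^{-(d+1)H}\log n\big).$$

Taking the least $H$ with $\rho^H\le(\log n/n)^{1/(d+2)}$ proves Theorem 6. $\square$
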